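\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\alg}{\textsc{Scout}}

\title{Sending Scouts Ahead: The Instance-Wise Batch Complexity of Thresholding and Top-$k$ Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

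\begin{abstract}
We study how many batches a sample-efficient algorithm needs on a given bandit instance in order to find all arms above a threshold, or the top $k$ of $n$ arms. Elimination, even with adaptive grids, can use almost exponentially more batches than necessary. Our algorithm pulls small random sets of arms far more often than the rest. It uses the results to prove that the instance is hard, which justifies a much larger next batch. For thresholding, we determine the optimal number of batches on \emph{every} instance up to a constant factor, for every sample overhead above a fixed polylogarithm. One algorithm attains this optimum on all instances, even against competitors tailored to each of them. For top-$k$ identification, we determine the best bound in terms of the dyadically rounded gaps up to a factor $O(\log\log k)$. When the means are uniformly random and the overhead is polylogarithmic, the optimal number of batches is $\Theta\big(\frac{\log n}{\log k+\log\log n}+\log\log n\big)$ for all $k\le n/2$. Finding the best half of the arms thus takes far fewer batches than finding the best one.
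\end{abstract}

\section{Introduction}

A screening assay or a wave of a trial takes about as long with ten thousand measurements as with ten. The duration of such a study is governed by its number of batches, and its cost by its number of samples. We ask how short a study can be, on a given input, when its cost must stay close to optimal.

\medskip\noindent{\bf Arm Selection in Multi-Armed Bandits.\ \ }
An instance $I=(\mu_1,\dots,\mu_n)\in\RR^n$ consists of $n\ge2$ arms, and pulling arm $i$ returns an independent draw from $\mathcal N(\mu_i,1)$. The task is to output $\{i:\mu_i>\theta\}$. In \emph{thresholding} (THR), $\theta$ is given and differs from every mean. In \emph{top-$k$ identification} (TOP), $k$ is given and $\theta$ is the unknown midpoint of the $k$-th and $(k+1)$-th largest means, which are distinct. Best arm identification is the case $k=1$.

Let $\Delta_i=|\mu_i-\theta|$. The \emph{level} $\ell_i$ of arm $i$ is the least integer $j\ge0$ with $\Delta_i\ge2^{-j}$. The \emph{depth} of $I$ is $D=\max_i\ell_i\approx\log(1/\Delta_{\min})$. Up to logarithmic factors, the number of samples needed is
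\[
H_I=\sum_i4^{\ell_i}=\Theta\Big(\sum_i\max\{1,\Delta_i^{-2}\}\Big).
\]

\noindent{\bf Batched Learning.\ \ }
At the start of a batch, the algorithm decides how often to pull each arm, using its own random coins and the rewards of earlier batches. In particular, the grid of batch sizes is adaptive.

\medskip\noindent{\bf Sample and Batch Complexity.\ \ }
No algorithm stays within a fixed multiple of $H_I$ at all depths \citep{JMNB14}. We therefore fix $\bar D\ge1$ and consider instances of depth at most $\bar D$. We also fix $\delta\le1/20$ and put
\[
\Lambda=\max\{\Lambda_0,\ \bar D+\log(n/\delta)\},
\]
where $\Lambda_0$ is a sufficiently large absolute constant. An algorithm is \emph{$\gamma$-efficient} if on every instance $I$, with probability at least $1-\delta$, it returns the right answer after at most $\gamma H_I$ pulls.

Let $\OPT_\gamma(I)$ be the least $r$ such that some $\gamma$-efficient algorithm stops within $r$ batches, with probability at least $1/2$, on a uniformly random relabeling of $I$. This algorithm may be designed with full knowledge of the means in $I$, and it may use any number of batches on other instances.

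Elimination achieves polylogarithmic $\gamma$ with $O(D)$ batches, which is nearly optimal in the worst case \citep{TZZ19,KZZ20}. For $k=1$, \citet{JZZ25} did better on many inputs. They observed that the cost of the eliminated arms is a lower bound on $H_I$, so this amount can be spent again in every batch. They proved upper bounds only, and asked about other bandit problems and about typical input distributions. Behind both directions lies one question:
\begin{center}
\emph{What is the smallest number of batches in which a given instance can be solved\\ sample-efficiently, and can one algorithm attain it on all instances?}
\end{center}

\subsection{Our contributions}

We answer this question for THR. For TOP we give a nearly tight answer in terms of the gaps, and a tight answer on typical instances.

First, we identify the relevant quantity. For $0\le j\le D$, let $n_j^+$ and $n_j^-$ count the arms of level at least $j$ above and below $\theta$. Put
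\[
n_j=n_j^++n_j^-,\qquad C_j=\sum_i4^{\min\{\ell_i,j\}},\qquad
m_j=\begin{cases}n_j&\text{for THR},\\ \min\{n_j^+,n_j^-\}&\text{for TOP}.\end{cases}
\]
Then $m_0\ge\dots\ge m_D\ge1$, $C_0=n$ and $C_D=H_I$.

\begin{definition}[Scouting complexity]\label{def:R}
Fix an integer $g\ge1$. For integers $s\ge0$, $-1\le x<D$ and $0\le X\le D$, let $\Phi_s(D,X)=D$ and
\[
\Phi_s(x,X)=\min\Big\{D,\ g+s+\Big\lfloor\log_4\frac{C_{\max\{x,X\}}}{n_{x+1}}\Big\rfloor\Big\}.
\]
For $1\le j\le X$, let
\[
\sigma(j,X)=\lfloor\log_4m_X\rfloor\ \text{ for THR},\qquad
\sigma(j,X)=\max\{0,\lfloor\log_4(m_X^2/m_j)\rfloor\}\ \text{ for TOP}.
\]
Starting from $x_0(s)=-1$ for all $s$, define
\[
X_r=\max\{0\le X\le D:\ x_r(\sigma(j,X))\ge j\text{ for all }1\le j\le X\},\qquad x_{r+1}(s)=\Phi_s(x_r(s),X_r).
\]
Let $R_g(I)$ be the least $r$ with $x_r(0)=D$.
\end{definition}

Here $x_r(s)$ is the level to which a random $4^{-s}$ fraction of the arms has been resolved after $r$ batches. We call these arms \emph{scouts}. The number $C_{X_r}$ is the lower bound on $H_I$ that has been proved by then. In the next batch, the roughly $4^{-s}n_{x_r(s)+1}$ unresolved scouts share $4^g$ times this many pulls.

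For THR, level $X$ is proved to exist once the scouts include an arm of that level. For TOP, one must also show that the boundary lies among these arms. This requires counting the arms above them to within $m_X$, and level $j$ contributes a variance of $4^sm_j$ to the count. When $k=1$ we have $\sigma\equiv0$, so scouts play no role, and the recursion is that of \citet{JZZ25} up to constants.

Second, we prove matching bounds. Let $\bar I$ be the \emph{rounding} of $I$, in which arm $i$ is moved to distance exactly $2^{-\ell_i}$ from $\theta$, on the same side. It has the same $n_j^\pm$ as $I$.

\begin{theorem}\label{thm:main}
Let $\gamma\ge\Lambda^{26}$ and $g=\lceil\log_4\gamma\rceil$. For each of the two problems there is one $\gamma$-efficient algorithm with the following property on every instance $I$, where $R=R_g(I)$.
\begin{enumerate}[leftmargin=*]
\item (THR) With probability at least $1-\delta$ it uses at most $2R$ batches, and $\OPT_\gamma(I)\ge R/20$.
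\item (TOP) With probability at least $1-\delta$ it uses $O\big(R\cdot\min\{R,\log(2+\frac{\log k}{g})\}\big)$ batches, and $\OPT_\gamma(\bar I)\ge R/20$.
\end{enumerate}
\end{theorem}

For THR and small $\delta$, even the constant factor disappears at the price of a polylogarithmic factor in samples (Remark~\ref{rem:exact}). For TOP, the rounding cannot be removed: there is an instance with $\OPT_\gamma(I)=O(\log\log n)$ and $\OPT_\gamma(\bar I)=\Omega(\log n/\log\log n)$ (Proposition~\ref{prop:sep}).

Third, we determine the batch complexity of uniformly random instances, up to a constant factor, for every $k$ (Theorem~\ref{thm:typical}).

\medskip\noindent{\bf Examples.\ \ }
Take $\bar D=\Theta(\log n)$, constant $\delta$ and $\gamma=\Lambda^{26}$. Without scouts, that is, with $\sigma\equiv0$, the recursion needs $\Theta(\log n/\log\log n)$ batches in each example below. The proofs are in Appendix~\ref{app:examples}.
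\begin{enumerate}[leftmargin=*,label=\textbf{Ex.\ \arabic*}]
\item\label{ex:equal} All gaps equal $2^{-D}$, with $D=\Theta(\log n)$. Then $O(1)$ batches suffice for THR, and for TOP with $n^{0.01}\le k\le n/2$.
\item The means are independent and uniform on $[0,1]$. Then $\Theta(\log\log n)$ batches are optimal for THR with $\theta=1/2$, and for TOP with $n^{0.01}\le k\le n/2$.
\item For the same means and $k=1$, the optimum is $\Theta(\log n/\log\log n)$.
\end{enumerate}

\noindent{\bf Notations and Conventions.\ \ }
Logarithms without a base are binary. We write $[a\pm b]$ for $[a-b,a+b]$, $a^+$ for $\max\{a,0\}$, and $\EE[Z;G]$ for $\EE[Z\mathbf 1_G]$. Hidden constants are absolute and do not depend on $\Lambda_0$. For $j\ge1$, we have $\ell_i\ge j$ exactly when $\Delta_i<2^{1-j}$. We have not optimized the powers of $\Lambda$.

\section{Related work}

Top-$k$ identification and thresholding are well understood in the sequential model; see, for example, \citet{KTAS12,CLQ17,LGC16}. Batched selection was studied by \citet{JJNZ16,AAAK17,JSXC19,KZ20}. With unknown gaps, \citet{KZZ20} find the top $k$ arms using $\tilde O(H_I)$ pulls and $O(D)$ batches. \citet{TZZ19} prove an $\Omega(D/\log D)$ lower bound on particular instances. \citet{JYTXX24} show that three batches suffice for $k=1$ in the limit $\delta\to0$.

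Two works are closest to ours. The idea of spending a proved lower bound on $H_I$ in each batch is due to \citet{JZZ25}. Their bound is read off from the progress of elimination, while ours comes from separate experiments that run ahead of it. \citet{TD25} treat both of our problems. They use about $\log H_I$ batches, with a nonasymptotic sample bound that has an extra factor $n$. They also prove a lower bound on every instance, by comparing it with rescaled, easier copies. Its denominator contains $\log(n\Delta_{\max}^2/\Delta_{\min}^2)$, so it is $O(1)$ whenever the gaps lie between $1/\mathrm{poly}(n)$ and $1$. Our lower bound also compares with easier instances, but it changes only arms that the algorithm has not yet examined.

Several of our tools have precedents. Random subsets of many sizes are used to find good arms by \citet{KJ20} and to bracket quantiles by \citet{STV26}. Selection by sampling goes back to \citet{FR75}, and \citet{KZZ20} use it in a collaborative model with a given budget. Our rank estimator is a multilevel Monte Carlo estimator \citep{Giles08}. Our swapping argument follows the permutation lower bounds of \citet{SJR17}. Lower bounds for counting noisy coins, related to Lemma~\ref{lem:count}, appear in \citet{LV21} for an infinite population and in \citet{KZZ20} for exact counting.

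\section{Instance-Dependent Batched Algorithm with Scouts}\label{sec:alg}

\subsection{The Algorithm}

We begin with the ingredients of ordinary elimination. Let $\beta_j=\lceil c_0\log(n(j+2)/\delta)\rceil$ for a large absolute constant $c_0$. To \emph{measure arm $i$ at level $j$} is to pull it until it has at least $\beta_j4^j$ rewards. Let $\hat\mu_{i,j}$ be the average of its first $\beta_j4^j$ rewards, and let $J_{i,j}=[\hat\mu_{i,j}\pm3\cdot2^{-j}]$. With high probability these intervals contain $\mu_i$ and are nested.

The \emph{current interval} of an arm is the one at its highest measured level, and is initially $\RR$. The algorithm maintains an interval $\cT$ that contains $\theta$ and a number $B\le H_I$. An arm is \emph{live} if its current interval meets $\cT$.

\paragraph{Our approach.}
Draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$, and let $S_s=\{i:U_i\le4^{-s}\}$ for integers $0\le s\le\log_4n$. In each batch, every sample $S_s$ receives the same budget and spends it on its live arms. This takes them to a level $y(s)$ that is nondecreasing in $s$.

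For $t\in\RR$, define
\[
A_j(t)=\{i:\min J_{i,j}>t\},\qquad W_j(t)=\{i:t\in J_{i,j}\},\qquad \bar A_j(t)=A_j(t)\cup W_j(t).
\]
These sets may depend on rewards that are never observed. However, for $t\in\cT$ and $j\le y(s)$, their intersections with $S_s$ are known. An arm of $S_s$ that has not been measured at level $j$ is no longer live, and we classify it by the side of $\cT$ on which its current interval lies. We estimate the size of a set $F$ by
\[
\est_s(F)=4^s|F\cap S_s|,\qquad \rad_s(F)=\sqrt{b\cdot\est_s(F)}+b,
\]
where $b=\beta_{y(s)}4^s$ for $s\ge1$ and $b=0$ for $s=0$.

If $W_j(t)$ is large for every $t\in\cT$, the instance must be hard. This is how $B$ grows. For TOP we also need to shrink $\cT$. A \emph{chain} at $t$ is a sequence $V_0,\dots,V_u$ with $V_s\in\{A_{y(s)}(t),\bar A_{y(s)}(t)\}$. Since the intervals are nested,
\[
|V_u|=|V_0|+\sum_{s=1}^u\pm|V_s\triangle V_{s-1}|,
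\]
with a plus sign if $V_{s-1}$ is of type $A$ and a minus sign if it is of type $\bar A$. We know $|V_0|$ exactly, and we estimate the $s$-th term by $\est_s$. Subtracting or adding the sum of the radii gives the \emph{lower} and \emph{upper bounds} of the chain.

\begin{algorithm}[t]
\caption{Elimination with Scouts (\alg)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE confidence parameter $\delta$ and spending factor $\Gamma\ge1$.
\STATE draw the samples $S_s$; set $B\gets n$; set $\cT\gets\{\theta\}$ for THR and $\cT\gets\RR$ for TOP;
\REPEAT
\STATE for each $s$, let $a_s$ be the number of live arms in $S_s$, and $y(s)\gets\lfloor\log_4(\Gamma B/\max\{1,a_s\})\rfloor$;
\STATE in one batch, for all $s$, measure each live arm of $S_s$ at level $y(s)$;
\STATE (TOP only) for every $t\in\cT$ and every chain at $t$:\label{ln:rank}\\
\quad if it ends in type $A$ and its lower bound exceeds $k$, delete $(-\infty,t]$ from $\cT$;\\
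\quad if it ends in type $\bar A$ and its upper bound is below $k$, delete $[t,\infty)$ from $\cT$;
\STATE $B\gets\max\Big\{B,\ \frac1{16}\inf_{t\in\cT}\max_s\max_{0\le j\le y(s)}4^j\big(\est_s(W_j(t))-\rad_s(W_j(t))\big)\Big\}$;\label{ln:budget}
\UNTIL{some $t\in\cT$ is in no current interval and, for TOP, exactly $k$ current intervals lie above $t$}
\ENSURE the arms whose current intervals lie above $t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the details. If $\cT$ ever becomes empty, it halts with an arbitrary answer. All its tests are piecewise constant in $t$, and there are $O(\sqrt n)$ chains at each point, so the computation between batches takes polynomial time.

\subsection{The Analysis}

\begin{theorem}\label{thm:upper}
Let $1\le g\le\bar D$, $\Gamma=4^g\Lambda^6$ and $R=R_g(I)$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[leftmargin=*]
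\item (Correctness) \alg{} returns the right set.
\item (Batch complexity) It uses at most $R$ batches for THR, and $O\big(R\cdot\min\{R,\log(2+\frac{\log k}g)\}\big)$ batches for TOP.
\item (Sample complexity) It makes at most $4^g\Lambda^{10}H_I$ pulls.
\end{enumerate}
\end{theorem}

The full proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof Sketch]
The invariant $B\le H_I$ bounds the cost of each batch. For THR, the algorithm follows Definition~\ref{def:R} step by step. For TOP there are two difficulties. The variance of the count must depend on the \emph{sparser} side of the boundary at each level, and the free choice of types in a chain achieves this. Moreover, the recursion lets scouts discard arms as if $\theta$ were known. We show that some sample can always locate $\theta$ well enough for its own next step, and we charge each batch to the progress of one of $O(\log(2+\frac{\log k}{g}))$ samples.
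\end{proof}

\begin{remark}
The algorithm is not given $H_I$, $D$ or $R_g(I)$. The bound $\bar D$ matters only for the choice of $\Gamma$.
\end{remark}

\section{Instance-Dependent Lower Bounds}\label{sec:lower}

Let $\underline R_g(I)$ be defined as $R_g(I)$, but with $\sigma(j,X)=\lfloor\log_4m_X\rfloor$ for TOP as well. This variant ignores the cost of counting.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1$ and $4^g\ge\gamma\Lambda^{26}$. For every instance $I$:
\begin{enumerate}[leftmargin=*]
\item (THR) $\OPT_\gamma(I)\ge R_g(I)/10$.
\item (TOP) $\OPT_\gamma(\bar I)\ge R_g(I)/10$ and $\OPT_\gamma(I)\ge\underline R_g(I)/10$.
\end{enumerate}
If $\delta\le1/(20\bar D)$, all three bounds hold without the division by $10$.
\end{theorem}

The full proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof Sketch]
Cut off the algorithm if batch $r+1$ would take it beyond $O(\gamma C_{X_r})$ pulls. Under this cap, swapping arms shows that it examines much less than a $4^{-s}$ fraction of the arms deeper than $x_r(s)$, for all $s$ at once. It then cannot distinguish $I$ from an instance of complexity $O(C_{X_r})$, so the cap is rarely reached.

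The easier instance arises in one of two ways. We either push unexamined arms away from $\theta$, or move a few arms across the boundary among many similar ones, so that the boundary falls into a wide gap. Finally, before batch $R_g(I)$ the hardest arms remain unexamined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic} below, $R_g$ is nonincreasing in $g$, $R_g\le2R_{2g}$, and $R_{\bar D}=1$. Apply Theorem~\ref{thm:upper} with $\min\{\bar D,\lceil g/2\rceil\}$ in place of $g$. The overhead is at most $4\sqrt\gamma\Lambda^{10}\le\gamma$. Then apply Theorem~\ref{thm:lower} with $2g$.
\end{proof}

\begin{remark}\label{rem:exact}
Let $\delta\le1/(20\bar D)$ and $\gamma\ge1$, and run \alg{} with $g=\min\{\bar D,\lceil\log_4(\gamma\Lambda^{26})\rceil\}$. It is $4\gamma\Lambda^{36}$-efficient. On every thresholding instance, with probability at least $1-\delta$, it uses at most $\OPT_\gamma(I)$ batches. There is no multiplicative or additive loss in the number of batches.
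\end{remark}

\section{Typical Instances}\label{sec:typical}

On random instances, neither the rounding nor the extra factor in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:typical}
Let $n$ be sufficiently large, $\bar D\ge2\log n$, $\gamma\ge\Lambda^{26}$ and $k\le n/2$. Draw the means independently and uniformly from $[0,1]$. With probability at least $0.99$ over the instance, for TOP,
\[
\OPT_\gamma(I)=\Theta\left(\frac{\log n}{\log(\gamma k)}+\log\Big(2+\frac{\log n}{\log\gamma}\Big)\right).
\]
For THR with $\theta=1/2$, the same formula holds with $k$ replaced by $n$. The algorithm of Theorem~\ref{thm:main} attains both bounds.
\end{theorem}

For general instances of TOP, knowing each gap within a factor of two does not determine the batch complexity. This differs both from THR and from the sample complexity of TOP.

\begin{proposition}\label{prop:sep}
Let $\bar D=\lceil\log n\rceil$, $\delta=1/20$ and $\gamma=\Lambda^{26}$. For infinitely many $n$ there are $k$ and an instance $I$ of TOP with $\OPT_\gamma(I)=O(\log\log n)$ and $\OPT_\gamma(\bar I)=\Omega(\log n/\log\log n)$.
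\end{proposition}

In this instance, scouts prove that every plausible position of the boundary is hard, without locating it precisely. Rounding opens gaps between the means, and then the boundary must be found by counting. Both results are proved in Appendix~\ref{app:examples}.

\section{Conclusion and Future Work}

Batch complexity is governed by how quickly an algorithm can prove that its input is hard, and random scouts can prove this much sooner than elimination does. For thresholding they are optimal on every instance. For top-$k$ identification they are nearly optimal for every profile of rounded gaps, and optimal on uniformly random means.

Three questions remain open. Can the factor $O(\log\log k)$ be removed? Does some top-$k$ algorithm compete with $\OPT_\gamma(I)$ on every unrounded instance? What is the exact trade-off when $\gamma$ is below our polylogarithmic threshold?

\begin{thebibliography}{99}\small
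\bibitem[Agarwal et~al.(2017)]{AAAK17} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{COLT}, 2017.
\bibitem[Chen et~al.(2017)]{CLQ17} L.~Chen, J.~Li, and M.~Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. In \emph{AISTATS}, 2017.
\bibitem[Floyd \& Rivest(1975)]{FR75} R.~W. Floyd and R.~L. Rivest. Expected time bounds for selection. \emph{Communications of the ACM}, 18(3), 1975.
\bibitem[Giles(2008)]{Giles08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.
\bibitem[Jamieson et~al.(2014)]{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak, and S.~Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In \emph{COLT}, 2014.
\bibitem[Jin et~al.(2019)]{JSXC19} T.~Jin, J.~Shi, X.~Xiao, and E.~Chen. Efficient pure exploration in adaptive round model. In \emph{NeurIPS}, 2019.
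\bibitem[Jin et~al.(2024)]{JYTXX24} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao, and P.~Xu. Optimal batched best arm identification. In \emph{NeurIPS}, 2024.
\bibitem[Jin et~al.(2025)]{JZZ25} T.~Jin, Q.~Zhang, and D.~Zhou. Breaking the $\log(1/\Delta_2)$ barrier: Better batched best arm identification with adaptive grids. In \emph{ICLR}, 2025.
\bibitem[Jun et~al.(2016)]{JJNZ16} K.-S. Jun, K.~Jamieson, R.~Nowak, and X.~Zhu. Top arm identification in multi-armed bandits with batch arm pulls. In \emph{AISTATS}, 2016.
\bibitem[Kalyanakrishnan et~al.(2012)]{KTAS12} S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone. PAC subset selection in stochastic multi-armed bandits. In \emph{ICML}, 2012.
\bibitem[Karpov \& Zhang(2020)]{KZ20} N.~Karpov and Q.~Zhang. Batched coarse ranking in multi-armed bandits. In \emph{NeurIPS}, 2020.
\bibitem[Karpov et~al.(2020)]{KZZ20} N.~Karpov, Q.~Zhang, and Y.~Zhou. Collaborative top distribution identifications with limited interaction. In \emph{FOCS}, 2020.
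\bibitem[Katz-Samuels \& Jamieson(2020)]{KJ20} J.~Katz-Samuels and K.~Jamieson. The true sample complexity of identifying good arms. In \emph{AISTATS}, 2020.
\bibitem[Lee \& Valiant(2021)]{LV21} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021.
\bibitem[Locatelli et~al.(2016)]{LGC16} A.~Locatelli, M.~Gutzeit, and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. In \emph{ICML}, 2016.
\bibitem[Pitman(1997)]{Pitman97} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77(2), 1997.
\bibitem[Saad et~al.(2026)]{STV26} E.~M. Saad, V.~Thuot, and N.~Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
\bibitem[Simchowitz et~al.(2017)]{SJR17} M.~Simchowitz, K.~Jamieson, and B.~Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In \emph{COLT}, 2017.
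\bibitem[Tao et~al.(2019)]{TZZ19} C.~Tao, Q.~Zhang, and Y.~Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In \emph{FOCS}, 2019.
\bibitem[Tuynman \& Degenne(2025)]{TD25} A.~Tuynman and R.~Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The function $\sigma(j,X)$ is nondecreasing in $j$ and nonincreasing in $X$, and $\sigma(X,X)=\lfloor\log_4m_X\rfloor$. We also need the following properties of the recursion.

\begin{lemma}\label{lem:basic}
The map $\Phi_s(x,X)$ is nondecreasing in $g$, $s$, $x$ and $X$, and
\begin{equation}\label{eq:double}
\Phi_s(x,X)\ge\min\{D,x^++g+s\},\qquad \Phi_s(\Phi_s(x,X),X)\ge\Phi_{2s+g}(x,X).
\end{equation}
Consequently, $x_r(s)$ is nondecreasing in $g,r,s$, and $X_r$ is nondecreasing in $g,r$. Moreover, $R_g\le\max\{1,\lceil D/g\rceil\}$ and $R_g\le2R_{2g}$. The same holds for $\underline R_g$.
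\end{lemma}
\begin{proof}
Monotonicity holds because $C_j$ is nondecreasing and $n_j$ is nonincreasing. The first inequality follows from $C_{x^+}\ge4^{x^+}n_{x+1}$, and the second follows by applying the first to the outer map. The update with parameter $2g$ is $\Phi_{s+g}\le\Phi_{2s+g}$. So, by induction, $2r$ steps with parameter $g$ dominate $r$ steps with parameter $2g$. The other claims follow by induction on $r$.
\end{proof}

\subsection{Proof of correctness}

Draw an infinite sequence of rewards for each arm in advance. By Gaussian tails and a union bound, with probability at least $1-\delta/2$ we have $|\hat\mu_{i,j}-\mu_i|\le2^{-j}$ for all $i,j$. Then
\begin{equation}\label{eq:intervals}
[\mu_i\pm2^{1-j}]\subseteq J_{i,j}\subseteq[\mu_i\pm2^{2-j}].
\end{equation}
Hence the intervals are nested, $A_j(t)\subseteq A_{j+1}(t)\subseteq\bar A_{j+1}(t)\subseteq\bar A_j(t)$, and arms that are not live are classified correctly.

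Let $\mathcal F_j$ consist of $\{i:\ell_i\ge j\}$ and all differences of two sets of the form $A_{j'}(t)$ or $\bar A_{j'}(t)$ with $j'\le j$. This family has $O(n^2(j+1)^2)$ members and is independent of the samples $S_s$. By Bernstein's inequality, a binomial variable $Z$ satisfies $|Z-\EE Z|\le\sqrt{\beta Z}+\beta$ with probability at least $1-2\exp(-\beta/8)$. So with probability at least $1-\delta/2$, for all $j$, all $s$ and all $F\in\mathcal F_j$,
\begin{equation}\label{eq:sampling}
\big|\est_s(F)-|F|\big|\le\sqrt{\beta_j4^s\est_s(F)}+\beta_j4^s,\qquad\text{and thus}\qquad\est_s(F)\le2|F|+3\beta_j4^s.
\end{equation}
We assume \eqref{eq:intervals} and \eqref{eq:sampling} from now on. All bounds on set sizes computed by the algorithm are then valid.

If $|A_j(t)|>k$, at least $k+1$ means exceed $t$, so $\theta>t$. If $|\bar A_j(t)|<k$, fewer than $k$ means are at least $t$, so $\theta<t$. Thus $\theta\in\cT$ always. Every $i\in W_j(\theta)$ has $\Delta_i\le2^{2-j}$ and hence $4^{\ell_i}\ge4^j/16$. Thus Line~\ref{ln:budget} preserves $B\le H_I$. The output is correct because each interval contains its mean.

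Since $B\le H_I$, all levels used are at most $\log_4(\Gamma H_I)=O(\Lambda)$. Therefore every relevant $\beta_j$ is $O(\Lambda)$, and
\begin{equation}\label{eq:rad}
\rad_s(F)=O\big(\sqrt{\Lambda4^s|F|}+\Lambda4^s\big).
\end{equation}

\subsection{Proof of batch complexity}

Let $\lambda$ be the integer with $\Lambda^4\le4^\lambda<4\Lambda^4$. At the end of a batch, put
\[
z(s)=y((s-\lambda)^+)-6\qquad(0\le s\le\log_4n).
\]
The live set shrinks and $B$ grows, so $z(s)$ is nondecreasing in time as well as in $s$. If $z(0)\ge D-2$, then by \eqref{eq:intervals} no current interval contains $\theta$, and the algorithm stops. Statements about later batches are understood to apply only if it has not yet stopped.

Call a level $X\le D$ \emph{secured} if $z(\sigma(j,X))\ge j-2$ for all $1\le j\le X$. Level $0$ is always secured. A secured level stays secured, and all lower levels are secured too.

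\begin{lemma}\label{lem:secure}
If $X$ is secured, then $512\Lambda B\ge C_X$. If also $X\ge1$, then $\cT\subseteq[\theta\pm3\cdot2^{-X}]$.
\end{lemma}
\begin{proof}
The case $X=0$ holds since $B\ge n$. Let $X\ge1$ and $\sigma'_j=(\sigma(j,X)-\lambda)^+$, so that $y(\sigma'_j)\ge j+4$.

\emph{Locating $\theta$.} Only TOP needs an argument. Let $t=\theta-3\cdot2^{-X}$. We show that if $t\in\cT$ before Line~\ref{ln:rank}, then $(-\infty,t]$ is deleted. The other side is symmetric.

Let $u$ be the least index with $y(u)\ge X+2$, and let $V_u=A_{y(u)}(t)$. By \eqref{eq:intervals}, $V_u$ contains every arm with $\mu_i>\theta-2^{1-X}$. So it contains the set $T$ of top arms, and $|V_u|=k+h$ with $h\ge n_X^-\ge m_X$.

For $s<u$, write $y=y(s)$ and $j=y-3$. Since $\lfloor\log_4\Gamma\rfloor\le y\le X+1$, we have $1\le j\le X$. An arm in $T\setminus A_y(t)$ or in $\bar A_y(t)\setminus T$ has
\[
\Delta_i\le3\cdot2^{-X}+4\cdot2^{-y}\le10\cdot2^{-y}<2^{1-j},
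\]
so its level is at least $j$. Hence $|V_u\setminus A_y(t)|\le h+n_j^+$ and $|\bar A_y(t)\setminus V_u|\le n_j^-$. We can therefore choose the type of $V_s$ so that $|V_s\triangle V_u|\le h+m_j$. As $j$ is nondecreasing in $s$, this gives
\[
|V_{s+1}\triangle V_s|\le2(h+m_j).
\]
Next, $y(\sigma'_j)\ge j+4>y(s)$ implies $\sigma'_j\ge s+1$, so $4^{s+1}\le4^{-\lambda}m_X^2/m_j$. Since $m_X\le\min\{h,m_j\}$,
\[
4^{s+1}|V_{s+1}\triangle V_s|\le4^{1-\lambda}h^2,\qquad4^{s+1}\le4^{-\lambda}h.
\]
By \eqref{eq:rad}, each radius in the chain is $O(\Lambda^{-3/2}h)$. There are at most $\Lambda$ of them, so their sum is less than $h/2$. The lower bound of the chain is at least $k+h$ minus twice this sum, which exceeds $k$.

\emph{The budget.} Let $2\le j\le X$, and let $t$ lie in the updated $\cT$. Every arm of level at least $j$ is within $5\cdot2^{-j}$ of $t$, so $|W_{j-2}(t)|\ge n_j$ by \eqref{eq:intervals}. For $s=\sigma'_X$ we have $y(s)\ge X$, and either $s=0$ or $4^s\le4^{-\lambda}n_j$. By \eqref{eq:rad}, the radius for $W_{j-2}(t)$ is at most a quarter of its size. Line~\ref{ln:budget} therefore gives $B\ge4^jn_j/512$. This also holds for $j\le1$, because $B\ge n$. Finally, $C_X\le\sum_{j=0}^X4^jn_j\le512\Lambda B$.
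\end{proof}

\begin{lemma}\label{lem:advance}
After the first batch, $z(s)\ge g+s$ for all $s$. Suppose that at the end of some batch $z(s)\ge x\ge0$, level $x+2$ is secured, and $4^s\le n_{x+1}$. Then, with $B$ denoting the present budget, after the next batch
\[
z(s)\ge g+s+\log_4(512\Lambda B/n_{x+1}).
\]
\end{lemma}
\begin{proof}
Let $s'=(s-\lambda)^+$. A live arm of $S_{s'}$ has been measured at level at least $x+6$. By Lemma~\ref{lem:secure}, it has $\Delta_i\le2^{-x-4}+3\cdot2^{-x-2}<2^{-x}$, so $\ell_i\ge x+1$. By \eqref{eq:sampling},
\[
\max\{1,a_{s'}\}=O(4^{-s'}n_{x+1}+\Lambda)=O(\Lambda^44^{-s}n_{x+1}).
\]
The next value of $4^{y(s')}$ is thus $\Omega(4^{g+s}\Lambda^2B/n_{x+1})$, which proves the bound because $\Lambda$ is large. For the first batch, use the same calculation with $n_0=n=B$ in place of $n_{x+1}$.
\end{proof}

The next lemma says when a sample can advance without waiting for the others. For $1\le E\le D$, call $(s,E)$ \emph{open} if $4^s\le m_E$ and every $1\le j\le E$ satisfies
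\[
\sigma(j,E)\ge s\qquad\text{or}\qquad z(\sigma(j,E))\ge j-2.
\]
An open pair stays open.

\begin{lemma}\label{lem:open}
Let $(s,E)$ be open. Then level $\min\{z(s)+2,E\}$ is secured. If also $X$ is secured and $z(s)\ge\min\{E-2,x\}$ for some $-1\le x\le D$, then after the next batch $z(s)\ge\min\{E-2,\Phi_s(x,X)\}$.
\end{lemma}
\begin{proof}
Let $E'=\min\{z(s)+2,E\}$. For $j\le E'$ we have $\sigma(j,E')\ge\sigma(j,E)$. Either alternative in the definition of openness then gives $z(\sigma(j,E'))\ge j-2$.

The second claim is immediate if $z(s)\ge E-2$. Otherwise, apply Lemma~\ref{lem:advance} at position $z(s)\ge x$. Lemma~\ref{lem:secure} gives $512\Lambda B\ge C_{\max\{z(s),X\}}$, and $\Phi_s$ is monotone.
\end{proof}

If $D=0$, one batch suffices, so assume $D\ge1$. The pair $(0,D)$ is always open. By \eqref{eq:double}, the algorithm therefore stops within $D$ batches. We now prove the sharper bounds.

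\paragraph{Thresholding.}
For $s\le\log_4n_1$, let $E_s=\max\{j:n_j\ge4^s\}$. The pair $(s,E_s)$ is always open. We claim that after batch $r$,
\[
z(s)\ge\min\{E_s-2,x_r(s)\}\quad\text{for all these }s.
\]
This holds for $r=1$ by Lemma~\ref{lem:advance}. Suppose it holds for $r$. If $X_r\ge1$, then $s=\lfloor\log_4n_{X_r}\rfloor$ satisfies $E_s\ge X_r$ and $x_r(s)\ge X_r$. So $X_r$ is secured, and Lemma~\ref{lem:open} gives the claim for $r+1$. After batch $R$ we have $z(0)\ge D-2$, and the algorithm stops.

\paragraph{Top-$k$ identification.}
After the first batch, divide time into epochs $r=1,\dots,R-1$, where epoch $r$ ends when $X_r$ is secured. Once $X_{r-1}$ is secured, Lemma~\ref{lem:open} and \eqref{eq:double} give the following for every open pair $(s,E)$ and every $\tau<r$.
\begin{enumerate}[label=(\alph*)]
\item If $z(s)\ge\min\{E-2,x_\tau(s)\}$, then one batch later this holds with $\tau+1$.
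\item If $z(s)\ge\min\{E-2,x_\tau(2s+g)\}$, then two batches later this holds with $\tau+1$.
\end{enumerate}
Both hypotheses hold for $\tau=0$. Applying (a) to $(0,D)$, the algorithm stops at most $R$ batches after the last epoch. It remains to bound the total length of the epochs, which we do in two ways. In epoch $r$, write $X=X_r$ and $\sigma_j=\sigma(j,X)$, so that $x_r(\sigma_j)\ge j$ for $1\le j\le X$.

\emph{The logarithmic factor.} Call the numbers $(2^p-1)g\le\log_4k$, for integers $p\ge0$, \emph{classes}. There are $P=O(\log(2+\frac{\log k}g))$ of them. Let $s_j$ be the largest class not exceeding $\sigma_j$. Since $\sigma_j\le\log_4k$, we have $\sigma_j<2s_j+g$. For each class $s$, let $\tau_s$ be the largest $\tau\le R$ with $x_\tau(2s+g)\le z(s)$. It never decreases during the run.

If $X$ is not secured, there is a least $j\le X$ with $z(s_j)<j-2$. Let $s=s_j$, and let $E\le X$ be the last level with $s_E=s$. We claim that $(s,E)$ is open. Indeed, $4^s\le m_X\le m_E$, and $\sigma(j',E)\ge\sigma_{j'}\ge s_{j'}$ for all $j'\le E$. For $j'<j$ we have $z(s_{j'})\ge j'-2$, and for $j\le j'\le E$ we have $s_{j'}=s$.

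Also $z(s)<E\le x_r(2s+g)$, so $\tau_s<r$. By (b), after two batches either $z(s)\ge E-2$ or $\tau_s$ has increased. The first outcome occurs at most once per class in each epoch. The second occurs at most $R$ times per class in the whole run. So the epochs take at most $4PR$ batches.

\emph{The quadratic bound.} We show that epoch $r$ takes at most $4r$ batches. Let $s^*=\lfloor\frac12\log_4m_X\rfloor$. Let $E_s\le X$ be the last level $j$ with $\sigma_j\le s$, so that $x_r(s)\ge E_s$. If there is no such level, put $E_s=0$ and skip this $s$.

First, $(0,E_0)$ is open, so (a) gives $z(0)\ge E_0-2$ within $r$ batches. All pairs $(s,E_s)$ with $1\le s\le s^*$ are then open. To see this, take $E_0<j\le E_s$. We have $m_j\le m_X^2/4$ and $m_{E_s}>m_X^2/4^{s+1}$, so
\[
m_{E_s}^2/m_j\ge m_X^2/4^{2s+1}\ge4^{2s-1}\ge4^s.
\]
By (a), $r$ more batches give $z(s)\ge E_s-2$ for all $s\le s^*$ simultaneously. Now $(s^*,X)$ is open. Since $\sigma_X\le2s^*+g$, statement (b) shows that $X$ is secured within another $2r$ batches. Summing over the epochs gives $O(R^2)$.

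\subsection{Proof of sample complexity}

One batch costs at most $\sum_sa_s\beta_{y(s)}4^{y(s)}=O(\Lambda^2\Gamma B)$ pulls. There are at most $\Lambda$ batches, and $B\le H_I$. The total is $O(4^g\Lambda^9H_I)$, which is at most $4^g\Lambda^{10}H_I$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Reduction to small error}

Let $\eta=1/(20\bar D)$. We now allow algorithms to halt without an answer. Call an algorithm \emph{$\gamma$-safe} if on every instance $I'$, with probability at least $1-\eta$, it makes at most $\gamma H_{I'}$ pulls and gives no wrong answer.

\begin{proposition}\label{prop:safe}
Let $4^g\ge\gamma\Lambda^{25}$. Let $R=R_g(I)$, where $I$ is an instance of THR or a rounded instance of TOP. Alternatively, let $R=\underline R_g(I)$, where $I$ is any instance of TOP. On a random relabeling of $I$, a $\gamma$-safe algorithm answers within $R-1$ batches with probability less than $1/2$.
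\end{proposition}

This gives Theorem~\ref{thm:lower} directly when $\delta\le\eta$. For general $\delta$, suppose a $\gamma$-efficient algorithm stops within $r$ batches with probability at least $1/2$ on a random relabeling of $I$. Take $K=\Theta(\log\Lambda)$ copies, where $K$ is a multiple of ten, with independent relabelings, coins and rewards. Call a copy \emph{bad} if its complete run violates the efficiency guarantee. On every instance, fewer than $K/10$ copies are bad with probability at least $1-\eta$.

A copy is \emph{finished} once it stops or completes $r$ batches. While at least $K/5$ copies are unfinished, hold back the $K/10$ of them whose total number of pulls would be largest after their next batch. Run the next batches of the other unfinished copies together. At the end, return an answer given by at least $K/10$ copies, if there is one.

If fewer than $K/10$ copies are bad, some copy that is held back is always good. So no copy exceeds its sample bound, and no wrong answer is returned. The combined algorithm is thus $K\gamma$-safe, with $K\le\Lambda$. Each of its batches advances at least $K/10$ copies, so it uses at most $10r$ batches.

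On $I$, each copy gives the right answer within $r$ batches with probability at least $0.45$. With probability at least $1/2$, at least $0.4K$ copies have this property. Fewer than $0.2K$ copies remain unfinished, so an answer is then returned. Proposition~\ref{prop:safe} yields $10r\ge R$.

\subsection{Deep arms stay hidden}

We turn to the proof of Proposition~\ref{prop:safe}. By relabeling the arms at random, we may assume that the algorithm is \emph{symmetric}: permuting the instance permutes the law of its run.

Let $b_r=512\gamma C_{X_{r-1}}$. Define $\cA$ by running the algorithm for at most $R-1$ batches, and \emph{cutting} it just before any batch $r$ that would bring its total number of pulls above $b_r$. Let $N_i(r)$ be the number of pulls of arm $i$ in the first $r$ batches of $\cA$. The algorithm $\cA$ is symmetric, and $\sum_iN_i(r)\le b_r$ on every instance. Put $\epsilon=\Lambda^{-12}$.

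\begin{lemma}\label{lem:hide}
There is an event $G$ with $\PP_I(G^c)\le3\Lambda^{-10}$ such that, whenever $r<R$ and $\ell_i\ge j>x_r(s)$,
\[
\EE_I\big[\min\{1,N_i(r)4^{-j}\};G\big]\le\Lambda^{-11}4^{-s}.
\]
\end{lemma}
\begin{proof}
Call arm $i$ \emph{$(r,s)$-deep} if $\ell_i>x_r(s)$, and \emph{$(r,s)$-light} if $N_i(r)\le\epsilon4^{x_r(s)}$. Let $G_r$ be the event that, for all $r'\le r$ and all $s$, at least half of the $(r',s)$-deep arms are $(r',s)$-light. The event $G_0$ always holds. We show that every $(r,s)$-deep arm $i$ satisfies
\begin{equation}\label{eq:phi}
\phi_r:=\EE_I\Big[\min\Big\{1,\frac{N_i(r)}{\epsilon4^{x_r(s)}}\Big\};G_{r-1}\Big]\le r\epsilon4^{-s}.
\end{equation}
Put $\phi_0=0$ and $x=x_{r-1}(s)$. Let $L_i$ be the event that $i$ is $(r-1,s)$-light.

Take any $(r-1,s)$-deep arm $i'$, and let $I'$ be $I$ with $i$ and $i'$ swapped. Let $\rho$ be the likelihood ratio of $I$ to $I'$ for the first $r-1$ batches. If $r=1$, then $\rho=1$. Otherwise $d=|\mu_i-\mu_{i'}|<2^{1-x}$, and $\ln\rho$ is a sum of two Gaussian random walks whose steps have mean $d^2/2$ and variance $d^2$. On $L_i\cap L_{i'}$, each walk takes at most $\epsilon4^x$ steps. Over that many steps, its drift is at most $2\epsilon$ and its variance is at most $4\epsilon$. The maximal inequality gives
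\[
\PP_I(L_i\cap L_{i'}\cap\{\rho>3\})\le2\exp(-\Omega(1/\epsilon))\le1/n.
\]
The variable $N_i(r)$ is determined by the coins and the first $r-1$ batches. By a change of measure and symmetry,
\[
\EE_I[N_i(r);L_i\cap L_{i'}]\le3\EE_{I'}[N_i(r)]+b_r/n=3\EE_I[N_{i'}(r)]+b_r/n.
\]
Sum this over the $n_{x+1}$ choices of $i'$. On $G_{r-1}$, at least half of them are light, so
\[
\EE_I[N_i(r);L_i\cap G_{r-1}]\le\frac{8b_r}{n_{x+1}}\le2^{14}\gamma\,4^{x_r(s)-g-s}\le\epsilon^24^{x_r(s)-s}.
\]
The middle inequality uses $4^{x_r(s)}\ge4^{g+s-1}C_{X_{r-1}}/n_{x+1}$, which holds because $x_r(s)<D$. Since $\PP_I(L_i^c\cap G_{r-1})\le\phi_{r-1}$, we obtain $\phi_r\le\phi_{r-1}+\epsilon4^{-s}$. This proves \eqref{eq:phi}.

By \eqref{eq:phi} and Markov's inequality, $\PP_I(G_{r-1}\setminus G_r)\le\sum_s2r\epsilon4^{-s}\le3r\epsilon$. Take $G=G_{R-1}$ and use $R\le\Lambda$.
\end{proof}

\subsection{The cost of counting}

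For a set $F$ of arms and a level $j$, let $\cost_{F,j}=\sum_{i\in F}\min\{1,N_i4^{-j}\}$, where $N_i$ is the number of pulls of arm $i$.

\begin{lemma}\label{lem:count}
Let $F$ consist of $2M$ arms with means in $\{u,v\}$, where $0<v-u\le2^{1-j}$ and $j\ge1$. Fix all other means. Consider an algorithm that makes boundedly many pulls and always has $\cost_{F,j}\le w$. Let $P_a$ be the law of its transcript, including its coins, when a uniformly random $a$-subset of $F$ has mean $v$. For integers $0\le h\le M/2$,
\[
\TV(P_M,P_{M+h})=O\big(\sqrt{w/M}+M^{-1/2}+h\sqrt w/M\big).
\]
\end{lemma}
\begin{proof}
We may assume that $M$ is large. For $p\in[1/2,3/4]$, let $Q_p$ be the law when each arm of $F$ independently has mean $v$ with probability $p$. Given the transcript, the means remain independent. Let $p_i$ be the posterior probability that arm $i$ has mean $v$.

Reveal the rewards one at a time, and let $d=v-u\le1$. Each $p_i$ is a martingale that moves only when arm $i$ is pulled, so these martingales are orthogonal. The new value of $p_i$ is a $(d/4)$-Lipschitz function of a reward whose conditional variance is at most $1+d^2/4$. So each increment has conditional variance at most $d^2\le4^{1-j}$. Stopping this martingale after $4^j$ pulls of arm $i$ gives
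\[
\EE(p_i-p)^2\le4^{1-j}\EE\min\{N_i,4^j\}+Q_p(N_i>4^j)\le5\EE\min\{1,N_i4^{-j}\}.
\]
Hence $\xi=\sum_i(p_i-p)$ satisfies $\EE\xi^2=\sum_i\EE(p_i-p)^2\le5w$.

The derivative in $p$ of the log-likelihood of the transcript is $\xi/(p(1-p))$. Integrating its expected absolute value over $p$ gives
\begin{equation}\label{eq:iid}
\TV(Q_{1/2},Q_{1/2+h/(2M)})=O(h\sqrt w/M).
\end{equation}

It remains to compare $P_a$ with $Q_p$ for $p=a/(2M)$. Let $Z$ be the number of arms of $F$ with mean $v$. Then $P_a$ is $Q_p$ conditioned on $Z=a$, so
\[
\frac{dP_a}{dQ_p}=\frac{Q_p(Z=a\mid\text{transcript})}{Q_p(Z=a)}.
\]
We use the local limit theorem for sums of independent Bernoulli variables, due to Platonov \citep[see][]{Pitman97}. If such a sum $Z$ has mean $m$ and variance $V>0$, and $\varphi$ is the standard normal density, then
\[
\sup_{a\in\mathbb Z}\big|\sqrt V\,\PP(Z=a)-\varphi((a-m)/\sqrt V)\big|=O(V^{-1/2}).
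\]
The prior mean of $Z$ is $a$, and its prior variance is $V_0=\Theta(M)$. Its posterior mean is $a+\xi$, and its posterior variance $V$ satisfies $\EE|V-V_0|\le\sum_i\EE|p_i-p|\le\sqrt{10Mw}$. If $V_0/2\le V\le2V_0$, the local limit theorem gives
\[
\frac{dP_a}{dQ_p}\ge1-O\Big(\frac{|V-V_0|}M+\frac{|\xi|}{\sqrt M}+\frac1{\sqrt M}\Big).
\]
For other $V$ this inequality holds trivially if the hidden constant is large enough. Therefore
\[
\TV(P_a,Q_p)=\EE(1-dP_a/dQ_p)^+=O(\sqrt{w/M}+M^{-1/2}).
\]
Combine this bound for $a=M$ and $a=M+h$ with \eqref{eq:iid}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:safe}}

We first record a comparison. Let $r<R$ and $j>x_r(s)$. Let $F$ be a set of arms of level at least $j$ with $|F|4^{-s}\le4\Lambda^5$. Suppose $I'$ differs from $I$ only on $F$, by at most $2^{2-j}$ per arm. Then every event $\mathcal E$ determined by the coins and the first $r$ batches of $\cA$ satisfies
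\begin{equation}\label{eq:compare}
\PP_I(\mathcal E)\le\PP_{I'}(\mathcal E)+O(\Lambda^{-2}).
\end{equation}
To prove this, interrupt $\cA$ before any of these batches that would make $\cost_{F,j}>\Lambda^{-4}$. By Lemma~\ref{lem:hide} and Markov's inequality, an interruption has probability $O(\Lambda^{-2})$ under $I$. The interrupted algorithm makes at most $\Lambda^{-4}4^j$ pulls in $F$. The KL divergence between its laws under $I$ and $I'$ is therefore at most $8\Lambda^{-4}$, and Pinsker's inequality gives \eqref{eq:compare}.

\paragraph{Cuts are unlikely.}
Fix $0\le r<R-1$, and let $\mathcal E$ be the event that $\cA$ is cut just before batch $r+1$. We claim that
\begin{equation}\label{eq:cut}
\PP_I(\mathcal E)\le\eta+O(\Lambda^{-2}).
\end{equation}
Call $I'$ \emph{easy} if its depth is at most $D$ and $H_{I'}\le512C_{X_r}$. Safety gives $\PP_{I'}(\mathcal E)\le\eta$ for every easy $I'$. If $X_r\ge D-3$, then $I$ itself is easy.

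Otherwise, put $Y=X_r+1\le D-3$ and $h=m_Y$. By the definition of $X_r$, there is $1\le j\le Y$ such that $s=\sigma(j,Y)$ satisfies $x_r(s)<j$. For TOP we may assume $h=n_Y^+$, the other case being its mirror image.

We will move $h$ arms to obtain an instance $I'$, and exhibit a point $t$ that separates its answer from the other arms, with $t=\theta$ for THR. They will satisfy
\begin{equation}\label{eq:easy}
|\mu_i'-t|\ge\tfrac142^{-\min\{\ell_i,Y\}}\ \text{ for unmoved arms},\qquad|\mu_i'-t|\ge\tfrac142^{-Y}\ \text{ for moved arms}.
\end{equation}
Such an instance is easy. Indeed, the distance from an arm to the midpoint of the separating gap is at least half its distance to any point of that gap. So the depth of $I'$ is at most $Y+3$, and
\[
H_{I'}\le64(C_Y+h4^Y)\le128C_Y\le512C_{X_r}.
\]

\emph{Case 1: $h4^{-s}\le4\Lambda^5$.} This always holds for THR and for $\underline R_g$, where $h4^{-s}<4$. Let $F$ be the $h$ arms counted by $m_Y$, and move each of them away from $\theta$ by $2^{1-Y}$. Then \eqref{eq:easy} holds with $t=\theta$ for THR and with $t=\theta+2^{-Y}$ for TOP. Now \eqref{eq:compare} gives \eqref{eq:cut}.

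\emph{Case 2: $h4^{-s}>4\Lambda^5$.} Here $I$ is a rounded instance of TOP and $4^{-s}\le4m_j/h^2$. Hence $m_j>\Lambda^5h$. Let $M=\lceil m_j/\Lambda\rceil\ge\Lambda^4h$. There are at most $\Lambda$ levels, so there are values $u<\theta<v$ of level at least $j$ that are each the mean of at least $M$ arms. We have $v-u\le2^{1-j}$. Since $M>n_Y^+$, the level of $v$ is less than $Y$.

Let $F$ contain $M$ arms of each of these two means. Obtain $I'$ by moving $h$ arms of $F$ from $u$ to $v$. In $I'$, exactly $(k-h)+h=k$ means are at least $\theta+2^{1-Y}$, and all other means are at most $\theta+2^{-Y}$. Thus \eqref{eq:easy} holds with $t=\theta+\frac32\cdot2^{-Y}$, and every relabeling of $I'$ is easy.

Set $w=\Lambda^{-9}M4^{-s}$. Run the first $r$ batches of $\cA$, interrupting before any batch that would make $\cost_{F,j}>w$. By Lemma~\ref{lem:hide} and Markov's inequality, an interruption has probability $O(\Lambda^{-2})$ under $I$. Moreover,
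\[
w/M\le\Lambda^{-9},\qquad M^{-1/2}\le\Lambda^{-2},\qquad h^2w/M^2\le4\Lambda^{-9}m_j/M\le4\Lambda^{-8}.
\]
So Lemma~\ref{lem:count} gives $\TV(P_M,P_{M+h})=O(\Lambda^{-2})$. Consider the event that $\mathcal E$ occurs without an interruption. By symmetry, it has the same probability under $P_M$ as under $I$. Under $P_{M+h}$, which is a mixture of easy instances, it has probability at most $\eta$. This proves \eqref{eq:cut}.

\paragraph{An early answer is unlikely.}
Let $r=R-1$, so that $x_r(0)<D$. For THR, reflect one arm of level $D$ about $\theta$. For TOP, swap the $k$-th and $(k+1)$-th best arms. The new instance has the same depth and a different answer. On it, $\cA$ returns the answer of $I$ with probability at most $\eta$.

If $r=0$, no arm is pulled, so this probability is the same under $I$. If $r\ge1$, then $D\ge1$ and each mean moves by less than $2^{2-D}$, so \eqref{eq:compare} applies with $j=D$ and $s=0$. In both cases, $\cA$ answers correctly on $I$ with probability at most $\eta+O(\Lambda^{-2})$.

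Adding the probabilities of a wrong answer and of a cut, the original algorithm answers within $R-1$ batches with probability at most $(R+1)(\eta+O(\Lambda^{-2}))$. This is less than $1/2$, because $R\le\bar D\le\Lambda$. \qed

\section{Proofs for the Examples}\label{app:examples}

The algorithm and the lower bound use values of $g$ that agree up to a constant factor, unless one batch already suffices. This does not affect the estimates below, so we write $g$ for both.

\subsection{Equal gaps}

In \ref{ex:equal} we have $n_j=n$, $m_j=m_0$ and $C_j=n4^j$ for all $j$. So $\sigma$ is the constant $s=\lfloor\log_4m_0\rfloor$, and $(s,D)$ is open. By Lemma~\ref{lem:open}, level $D$ is secured within $\lceil D/(g+s)\rceil$ batches. Since $\Phi_0(x,D)=D$, one more batch suffices. Without scouts, the recursion advances by only $g$ levels per batch.

\subsection{Proof of Theorem~\ref{thm:typical}}

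Uniform spacings are distributed as independent exponential variables divided by their sum. By the strong law of large numbers, the running averages of such variables all lie between two positive constants, with probability as close to one as we wish. So for TOP, with probability at least $0.99$, the $i$-th closest arm on either side of $\theta$ is at distance $\Theta(i/n)$, for all $i$ at once. For THR, apply the same argument to the gaps, which are uniform on $[0,1/2]$, and set $k=n$. In both cases,
\[
D=\log n\pm O(1),\qquad n_j=\Theta(2^{D-j}),\qquad m_j=\Theta(\min\{k,2^{D-j}\}),\qquad C_j=\Theta(2^{D+j}).
\]
It follows that
\begin{equation}\label{eq:uniform}
\Phi_s(x,X)=\min\big\{D,\ g+s+\tfrac12(x+\max\{x,X\})\pm O(1)\big\}.
\end{equation}
In particular, the recursion without scouts advances by $\Theta(g)$ levels per batch.

\emph{Lower bound.} We bound $\underline R_g$ and apply Theorem~\ref{thm:lower}. By \eqref{eq:uniform}, $u_r=D-x_r(0)$ satisfies $u_{r+1}\ge u_r/2-g-O(1)$. Hence $u_r\ge2^{-r}D-O(g)$, and $\underline R_g=\Omega(\log(2+D/g))$.

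Next, let $s=\lfloor\log_4m_0\rfloor$. We have $X_r\le x_r(s)^+$, so $x_r(s)$ grows by $O(g+\log k)$ per step. As $x_r(0)\le x_r(s)$, we also get $\underline R_g=\Omega(D/(g+\log k))$.

\emph{Upper bound.} Suppose $x=z(0)<D-2$, and put $v=\min\{D-x,\log k\}$. We show that two batches either finish the run or increase $z(0)$ by $\Omega(g+v)$. An increase of $g$ is always available, so we may assume that $v$ exceeds a large constant.

Let $s=\lfloor v/8\rfloor$ and $E=x+s$. For $x<j\le E$ we have $m_E=\Omega(2^{v-s})$ and $m_j=O(2^v)$, so
\[
\sigma(j,E)\ge v/2-s-O(1)\ge s.
\]
For $j\le x$ we have $z(0)\ge j$. So $(s,E)$ is open, and one batch secures $E$. The next batch either finishes the run or gives $z(0)\ge\Phi_0(x,E)=x+g+s/2\pm O(1)$.

While $D-x\ge\log k$, the progress per two batches is $\Omega(g+\log k)$. After that, $D-x$ shrinks by a constant factor per two batches until it is $O(g)$. The total is $O\big(D/(g+\log k)+\log(2+D/g)\big)$. \qed

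\subsection{Proof of Proposition~\ref{prop:sep}}

For a large integer $a$, let $I$ consist of the following arms:
\begin{itemize}
\item $2^{20a-2j}$ arms with mean $-2^{-j}$, for each $0\le j\le a$;
\item $2^{16a}$ arms with mean $2^{-a}$;
\item $2^{6a}$ arms with each of the means $\pm i2^{-8a}$, for $1\le i\le2^{3a}$.
\end{itemize}
Let $k$ be the number of positive means. Then $\theta=0$, $n=\Theta(2^{20a})$, $D=8a$ and $g=\Theta(\log a)$. For $j\le a$ we have $n_j=\Theta(n4^{-j})$ and $m_j=2^{16a}+2^{9a}$. For $a<j\le5a$ we have $n_j/2=m_j=2^{9a}$. For $j>5a$ we have $n_j/2=m_j=\Theta(2^{14a-j})$.

\emph{The rounded instance.} There is a constant $c$ such that $X\ge6a+c$ implies $m_X^2<m_a$, and hence $\sigma(a,X)=0$. So while $x_r(0)<a$, we have $X_r<6a+c$ and $C_{X_r}=O(an)$. During this time, $x_r(0)$ grows by $O(g+\log a)$ per step. Thus $R_g(I)=\Omega(a/\log a)$, and Theorem~\ref{thm:main} gives the lower bound for $\bar I$.

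\emph{The original instance.} Since $m_{5a+2}\ge2^{9a-2}$ and $m_0\le2^{16a+1}$, the pair $(a-3,5a+2)$ is open. After $O(1)$ batches, $z(a-3)\ge5a$ and level $5a+2$ is secured. Therefore $\cT\subseteq[0\pm\frac34\cdot2^{-5a}]$.

Lemma~\ref{lem:advance} with $s=3a$ and $x=5a$ gives $z(3a)\ge8a$ after one more batch. Every $t\in\cT$ is within $2^{-8a}$ of a mean shared by $4^{3a}$ arms, so $|W_{8a}(t)|\ge4^{3a}$. By \eqref{eq:rad}, the radius of this set in sample $(3a-\lambda)^+$ is at most a quarter of its size. Line~\ref{ln:budget} then gives $B\ge2^{22a}/32$.

Now apply Lemma~\ref{lem:advance} repeatedly with $s=0$, which is allowed because $(0,D)$ is open. One batch gives $z(0)\ge a$, and the next gives $z(0)\ge6a$. From then on, each batch takes $z(0)$ from $x$ to at least $(8a+x)/2$. The algorithm stops after $O(\log a)=O(\log\log n)$ batches. \qed

\end{document}
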